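# The exceptional set in strong stationarity for optimal control of the obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong stationarity prescribes the sign of the adjoint state on the active set only up to an exceptional set of capacity zero. We ask how large this set can be at a local minimizer, and which values the adjoint state can take there. We work with the Laplacian in $\Omega\subset\mathbb R^n$, continuous data $f+\Delta\psi$, continuous control bounds $u_a<0\le u_b$ (in $H^1$ or infinite), and an objective with quadratic remainder and gradient in $L^\gamma$, $\gamma>n/2$. We prove an explicit inequality between the control, the adjoint state and the data at each exceptional point, and show that it is sharp for every $n\ge3$. The exceptional set has Hausdorff dimension at most $n-3$, and at most $n-5$ where the multiplier of the control constraints vanishes. Both bounds are attained. On Lipschitz domains, the set is empty for all such data exactly when $n\le2$ for variable bounds, $n\le3$ for constant bounds, and $n\le4$ without bounds.

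## 1. Introduction

This paper is concerned with local solutions of the problem

$$
\begin{aligned}
\text{Minimize}\quad & J(y,u):=j(y)+\frac\alpha2\|u\|_{L^2(\Omega)}^2,\\
\text{with respect to}\quad &(y,u,\xi)\in H_0^1(\Omega)\times L^2(\Omega)\times H^{-1}(\Omega),\\
\text{such that}\quad &-\Delta y=u-\xi+f,\qquad 0\ge y-\psi\perp\xi\ge0,\\
\text{and}\quad & u_a\le u\le u_b\quad\text{a.e. in }\Omega.
\end{aligned}\tag{P}
$$

The set $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded and open, $\alpha>0$, and $j:H_0^1(\Omega)\to\mathbb R$ is continuously differentiable. Further, $f\in H^{-1}(\Omega)$, $\psi\in H^1(\Omega)$ and $\min\{\psi,0\}\in H_0^1(\Omega)$. We fix a solution $(\bar y,\bar u,\bar\xi)$ which is local with respect to the $L^2(\Omega)$-norm of the control, and we assume the following throughout.

- **(A1)** The distribution $F:=f+\Delta\psi$ is a continuous function on $\Omega$.
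- **(A2)** We have $u_a<0\le u_b$ in $\Omega$. Each bound belongs to $H^1(\Omega)\cap C(\Omega)$ or is identically infinite.
- **(A3)** The derivative $g:=j'(\bar y)$ belongs to $L^\gamma(\Omega)$ for some $\gamma>n/2$, and there is $L\geq0$ with $j(\bar y+z)\le j(\bar y)+\int_\Omega gz\,dx+L\|\nabla z\|_{L^2}^2$ for all small $z\in H_0^1(\Omega)$.

Assumption (A3) covers $j(y)=\frac12\|y-y_d\|_{L^2}^2$ whenever $\bar y-y_d\in L^\gamma(\Omega)$.

The necessity of strong stationarity goes back to Mignot [1976] for problems without control constraints. Wachsmuth [2014] proved it for bounds satisfying $u_a<0\le u_b$. The system contains the condition that the adjoint state $p$ is non-negative quasi-everywhere (q.e.) on the active set $A$. The latter paper stresses that "q.e." must not be replaced by "a.e." in this system.

We ask whether one can go in the opposite direction and replace "q.e." by "everywhere". The question is meaningful, since $p$ has a canonical value at each point of $\Omega$, see Lemma 2.2. Thus we study the *exceptional set*

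$$N:=\{x\in A:p(x)<0\}.$$

Strong stationarity says that $N$ has capacity zero, so its Hausdorff dimension is at most $n-2$. It gives no information if the state touches the obstacle in a point or along a curve in $\mathbb R^3$.

Such contact matters for optimality. The sufficient conditions of Kunisch and Wachsmuth [2012], Ahmad Ali et al. [2020] and Christof and Wachsmuth [2021] restrict $p$ in a whole neighbourhood of $A$. In [Christof and Wachsmuth, 2021, Sec. 7] one finds strongly stationary points which are not local minimizers, including one whose active set has capacity zero. Without control constraints, (P) is also related to the fourth order Alt–Caffarelli problem, see Dipierro et al. [2018] and Grunau and Müller [2026]. The planar classification of homogeneous minimizers by Lamboley and Nahon [2025] contains a lower bound on the Laplacian of quadratic minimizers, which is the counterpart of our sign condition for $n=2$. We are not aware of a published necessary condition for (P) which restricts $N$ further.

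Our main result, Theorem 4.1, provides such a condition under (A1)–(A3). At every $x\in N$, each blow-up of $\psi-\bar y$ is a quadratic form of some rank $k\ge3$, and

$$
\int_0^{|\bar u(x)|}\Big(1-\frac{\alpha s}{|p(x)|}\Big)^{-2/(k-2)}ds\le F(x).\tag{1.1}
$$

Two cases show what this means.

- If the multiplier of the control constraints vanishes at $x\in N$, then $k\ge5$ and $\bar u(x)\ge-\frac{k-4}{k-2}F(x)$.
- If $n=3$, the adjoint state omits an interval of values. At each $x\in A$, either $p(x)\ge0$, or else $-F(x)<u_a(x)$ and $p(x)\le\alpha u_a(x)F(x)/(F(x)+u_a(x))$.

Inequality (1.1) is sharp for all $3\le k\le n$: all values which satisfy it strictly occur at a global minimizer, and equality occurs without control constraints. We deduce the optimal bounds $n-3$ and $n-5$ for the dimension of $N$ and of its part on which the multiplier vanishes. For Lipschitz domains, the initial question has the following answer.

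| Control bounds satisfying (A2) | $N=\emptyset$ for all data with (A1), (A3) if and only if |
|---|---|
| variable | $n\le2$ |
| constant | $n\le3$ |
| none | $n\le4$ |

The proofs use the maximum principle and local elliptic regularity. We do not treat the general coercive operators admitted in Wachsmuth [2014].

In Section 2 we define pointwise values and blow-ups. Section 3 tests optimality with controls that concentrate at a point of $N$. We prove (1.1) and the dimension bounds in Section 4, and we give conditions for $N=\emptyset$ in Section 5. The counterexamples in Section 6 establish sharpness. They rest on an inequality for superharmonic functions, which is proved in Appendix A.

### Notation

We write $w:=\psi-\bar y\ge0$ and $A:=\{x\in\Omega:w(x)=0\}$. The strictly active set $\tilde A_s$ is the fine support of $\bar\xi$, that is, the complement of the largest finely open $\bar\xi$-null set, see [Wachsmuth, 2014, App. A].

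We set $v^\pm:=\max\{\pm v,0\}$, and $\chi_E$ is the indicator function of $E$. Points are split as $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$, and $B_r^k$ is the ball of radius $r$ in $\mathbb R^k$. For $k\ge3$ and $0<\theta\le\tau$ we define

$$
\Phi_k(\theta,\tau):=\int_0^\theta\Big(1-\frac s\tau\Big)^{-2/(k-2)}ds\in(\theta,\infty].
$$

In particular,

$$
\Phi_3(\theta,\tau)=\frac{\theta\tau}{\tau-\theta},\qquad
\Phi_k(\tau,\tau)=\begin{cases}\infty,&k=3,4,\\[2pt] \frac{k-2}{k-4}\,\tau,&k\ge5.\end{cases}\tag{1.2}
$$

### Strong stationarity

We fix any multipliers $(p,\mu,\nu)\in H_0^1(\Omega)\times H^{-1}(\Omega)\times L^2(\Omega)$ with

$$-\Delta p+g+\mu=0,\tag{1.3a}$$

$$\bar u=\max\{u_a,\min\{u_b,p/\alpha\}\},\qquad\nu=p-\alpha\bar u,\tag{1.3b}$$

$$p\ge0\ \text{ q.e. on }A,\qquad p=0\ \text{ q.e. on }\tilde A_s,\tag{1.3c}$$

$$\langle\mu,v\rangle\ge0\quad\text{for all }v\in H_0^1(\Omega)\text{ with }v\ge0\text{ q.e. on }A,\ v=0\text{ q.e. on }\tilde A_s.\tag{1.3d}$$

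Under (A2), such multipliers exist by [Wachsmuth, 2014, Thm. 5.2, Lem. 5.3]. The regularity $\bar u\in H_0^1(\Omega)$ required there follows from weak stationarity, see [Wachsmuth, 2016, Lem. 4.4] and the proof of [Christof and Wachsmuth, 2021, Thm. 2.8]. Note that (1.3d) gives $\langle\mu,v\rangle=0$ if $v=0$ q.e. on $A$.

## 2. Basics about pointwise values

We use that a non-negative element of $H^{-1}(\Omega)$ is a measure which does not charge sets of capacity zero, and that it acts on $H_0^1(\Omega)$ by integration. The multiplier $\xi$ is concentrated on $\{y=\psi\}$. For these facts, see [Wachsmuth, 2014, Lem. 2.4, Prop. 2.5].

The first lemma is the classical Lewy–Stampacchia estimate in local form.

**Lemma 2.1.** If $(y,u,\xi)$ is feasible for (P), then

$$\xi=(F+u)\chi_{\{y=\psi\}}\quad\text{a.e. in }\Omega.\tag{2.1}$$

*Proof.* The function $v:=\psi-y$ satisfies $\Delta v=F+u-\xi$. We test with $\phi\,(1-v/\varepsilon)^+$, where $0\le\phi\in C_c^\infty(\Omega)$, and let $\varepsilon\to0$. This gives $0\le\xi\le(F+u)^+$. Hence $v\in H^2_{\rm loc}(\Omega)$, and $\Delta v=0$ a.e. on $\{v=0\}$. ∎

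Let $e\in H_0^1(\Omega)$ solve $-\Delta e=|g|$. Since $\gamma>n/2$, the function $e$ is bounded and continuous in $\Omega$. If $\Omega$ is Lipschitz, it tends to zero at $\partial\Omega$. We refer to [Gilbarg and Trudinger, 2001, Ch. 8].

**Lemma 2.2.** We have

$$-\Delta p^\pm\le|g|\chi_{\{\pm p>0\}}\quad\text{in }\Omega,\qquad|p|\le e.\tag{2.2}$$

There is a representative of $p$ for which every point of $\Omega$ is a Lebesgue point. For this representative, $p^+$ and $p^-$ are upper semicontinuous, and $p=0$ everywhere on $\tilde A_s$.

*Proof.* Let $0\le\phi\in C_c^\infty(\Omega)$ and $v_\pm:=\phi\min\{1,p^\pm/\varepsilon\}$. By (1.3c) and (1.3d) we have $\langle\mu,v_+\rangle\ge0$ and $\langle\mu,v_-\rangle=0$. Testing (1.3a) with $\pm v_\pm$ and letting $\varepsilon\to0$ yields the first inequality. The second follows from the maximum principle.

Thus $p^\pm-e$ are subharmonic. Consequently, $p^\pm$ have upper semicontinuous representatives whose value at each point is the limit of the averages over small balls. These two properties make every point a Lebesgue point of $p^\pm$, and hence of $p$.

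As a difference of bounded subharmonic functions, $p$ is finely continuous. So $\{p\ne0\}$ is finely open. It is $\bar\xi$-null by (1.3c), and therefore it does not meet $\tilde A_s$. ∎

From now on we use this representative, which is quasi-continuous. We define $\bar u$ and $\nu$ at every point by (1.3b). Then $\bar u$ is bounded, every point is a Lebesgue point of $\bar u$, and $\bar u(x)<0$ is equivalent to $p(x)<0$. By (2.1),

$$\Delta w=(F+\bar u)\chi_{\Omega\setminus A}\in L^\infty_{\rm loc}(\Omega).$$

Hence $w\in C^1(\Omega)$, and $A$ and $N$ are defined without ambiguity.

For $x_0\in N$ we set $w_r(x):=r^{-2}w(x_0+rx)$. As in Caffarelli [1998], a *blow-up* at $x_0$ is a locally uniform limit of $w_r$ along a sequence $r\to0$.

**Lemma 2.3.** Let $x_0\in N$. Then $w(x)\le C|x-x_0|^2$ near $x_0$, and every sequence $r\to0$ has a subsequence along which $w_r$ converges locally uniformly. Every blow-up is a non-negative quadratic form $q$ with

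$$\Delta q=F(x_0)+\bar u(x_0).$$

*Proof.* The growth bound is Harnack's inequality for $w\ge0$, and compactness follows from the local boundedness of $\Delta w$. Since $p\ge0$ a.e. on $A$ and $x_0$ is a Lebesgue point with $p(x_0)<0$, the set $A$ has density zero at $x_0$. Therefore $\Delta w_r\to F(x_0)+\bar u(x_0)$ in $L^1_{\rm loc}(\mathbb R^n)$. Since $0\le q\le C|x|^2$, Liouville's theorem gives the claim. ∎

## 3. Concentrated perturbations of the control

Let $(y,u,\xi)$ be feasible with $u$ close to $\bar u$, and put $z:=y-\bar y$, $h:=u-\bar u$ and $\eta:=\xi-\bar\xi$. Then $-\Delta z=h-\eta$. If $z=0$ q.e. on $A$, then (1.3a), (A3) and local optimality give

$$
0\le\langle\eta,p\rangle+\int_\Omega\Big((\alpha\bar u-p)h+\frac\alpha2h^2\Big)dx+L\|\nabla z\|_{L^2}^2.\tag{3.1}
$$

This is a version of the expansion in [Christof and Wachsmuth, 2021, Lem. 3.1].

We will raise the control near $x_0\in N$ to create new contact where $p<0$. This also increases the contact force on $\{p>0\}$, at a cost of the same order. To remove this cost, we lower the control in proportion to $z$ on a set where the lower bound leaves room. For $m\in\mathbb N$, define

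$$V_m:=m\,\chi_{\{u_a+1/m<\bar u<0\}},$$

and let $e_m\in H_0^1(\Omega)$ solve

$$-\Delta e_m+V_me_m=|g|\chi_{\{p>0\}}.\tag{3.2}$$

Note that $p=\alpha\bar u<0$ wherever $V_m\neq0$.

**Lemma 3.1.** The functions $e_m$ are continuous in $\Omega$ and satisfy $p^+\le e_m\le e$. If $p(x_0)<0$, then $e_m(x_0)\to0$ as $m\to\infty$.

*Proof.* The bounds follow from (2.2), $V_mp^+=0$ and the maximum principle. Continuity follows from $\Delta e_m\in L^\gamma(\Omega)$.

The sequence $e_m$ is decreasing, and $\|\nabla e_m\|_{L^2}^2+\int V_me_m^2\,dx$ is bounded. Its limit $e_\infty\in H_0^1(\Omega)$ therefore vanishes a.e. on $O:=\{\alpha u_a<p<0\}$ and satisfies

$$-\Delta e_\infty\le|g|\chi_{\{p>0\}}.\tag{3.3}$$

We claim that $e_\infty=0$ a.e. on $\{p<0\}$. If $u_a=-\infty$, this set is $O$. Otherwise, put

$$D:=\{p\le\alpha u_a\},\qquad\omega:=\min\{1,p^-/(\alpha|u_a|)\}.$$

By (A2), $\omega\in H^1_{\rm loc}(\Omega)$. We have $\nabla\omega=0$ a.e. outside $O$, whereas $e_\infty$ and $\nabla e_\infty$ vanish a.e. on $O$. Thus $\omega e_\infty=\chi_De_\infty$ has the gradient $\chi_D\nabla e_\infty\in L^2(\Omega)^n$. Since $0\le\omega e_\infty\le e_\infty$, it belongs to $H_0^1(\Omega)$. Testing (3.3) with it gives $\chi_D\nabla e_\infty=0$. Hence $\chi_De_\infty=0$, which proves the claim.

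Finally, $e_m-e$ is subharmonic, so

$$
\lim_{m\to\infty}e_m(x_0)\le e(x_0)+\frac1{|B_r|}\int_{B_r(x_0)}(e_\infty-e)\,dx.
$$

The right-hand side tends to zero as $r\to0$, since $e$ is continuous, $e_\infty$ is bounded, and $\{p<0\}$ has density one at $x_0$. ∎

For $x_0\in N$ we abbreviate

$$\theta:=|\bar u(x_0)|,\qquad\tau:=|p(x_0)|/\alpha.\tag{3.4}$$

Then $0<\theta\le\tau$, with equality if and only if $\nu(x_0)=0$.

**Proposition 3.2.** Let $q$ be a blow-up at $x_0\in N$. Let $U:\mathbb R^n\to[0,1]$ be Lipschitz with compact support, and let $\sigma\ge0$ be a finite measure with compact support such that $-\Delta U\le\sigma$. Then

$$\int\big((\tau U-\tau+\theta)^+\big)^2dx\le2\tau\int q\,d\sigma.\tag{3.5}$$

*Proof.* We may assume $x_0=0$. Let $r\to0$ along a sequence with $w_r\to q$. We fix $m$ and write $V=V_m$. Constants may depend on $m$, but not on $r$.

*Step 1: the perturbation.* We set

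$$H:=(\tau U-\tau+\theta)^+\le\theta,\qquad h_r(x):=\min\{H(x/r),\bar u^-(x)\}.$$

Since $0$ is a Lebesgue point of $\bar u$, we have $h_r(r\,\cdot)\to H$ in $L^2(\mathbb R^n)$.

Let $(y_r,\xi_r)$ solve the obstacle problem with obstacle $\psi$, operator $-\Delta+V$ and right-hand side $\bar u+h_r+V\bar y+f$. For $h_r=0$, the solution would be $(\bar y,\bar\xi)$. By comparison, $z:=y_r-\bar y$ satisfies $0\le z\le w$, and in particular $z=0$ on $A$. With $\eta:=\xi_r-\bar\xi$ we have

$$-\Delta z+Vz=h_r-\eta.\tag{3.6}$$

Hence $(y_r,\xi_r)$ solves the state system of (P) for the control

$$u_r:=\bar u+h_r-Vz.$$

The proof of (2.1) does not use the control bounds, so it applies to $u_r$. We have $A\subset\{y_r=\psi\}$ and $u_r\ge\bar u$ on $A$. Thus (2.1) yields $\eta\ge0$. As $u_r\le\max\{\bar u,0\}$, it also shows that $\eta$ is bounded near $0$, uniformly in $r$.

*Step 2: admissibility.* From $0\le z$ and $-\Delta z\le h_r$ we get $\|z\|_{L^\infty}\le C\|h_r\|_{L^n}\to0$. For small $r$, we therefore have $Vz\le1/m$. By the definition of $V$, this gives

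$$u_a\le u_r\le\max\{\bar u,0\}\le u_b.$$

We test (3.6) with $z$ and use $z\le w\le Cr^2$ on the support of $h_r$. This yields

$$\|\nabla z\|_{L^2}^2+\int Vz^2\,dx\le Cr^{n+2}.$$

In particular, $u_r\to\bar u$ in $L^2(\Omega)$. Since $(\alpha\bar u-p)V=0$, inequality (3.1) becomes

$$
0\le\langle\eta,p^+\rangle-\langle\eta,p^-\rangle+\alpha r^n\int\Big((\tau-\theta)H+\frac12H^2\Big)dx+o(r^n).\tag{3.7}
$$

*Step 3: the positive part.* By Lemma 3.1, (3.2), (3.6) and $z\ge0$,

$$
\langle\eta,p^+\rangle\le\langle\eta,e_m\rangle
=\int h_re_m\,dx-\int_{\{p>0\}}|g|z\,dx
\le r^ne_m(0)\int H\,dx+o(r^n).
$$

*Step 4: the negative part.* Let $U_r(x):=U(x/r)$. Since $\eta\ge0$ is uniformly bounded near the Lebesgue point $0$ of $p^-$,

$$
\langle\eta,p^-\rangle\ge\int U_r\,p^-\eta\,dx=\alpha\tau\int U_r\,\eta\,dx+o(r^n).
$$

The function $z$ is of class $C^1$ in $\Omega$, and $0\le z\le w$. Hence $-\Delta U\le\sigma$ implies

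$$\int\nabla z\cdot\nabla U_r\,dx\le r^n\int w_r\,d\sigma.$$

Moreover, $\int U_rVz\,dx\le Cr^{n+2}$. Testing (3.6) with $U_r$, we obtain

$$\int U_r\,\eta\,dx\ge r^n\Big(\int UH\,dx-\int q\,d\sigma\Big)+o(r^n).$$

*Step 5: the limit.* We insert Steps 3 and 4 into (3.7), divide by $\alpha r^n$ and let $r\to0$. Using $(\tau U-\tau+\theta)H=H^2$, we find

$$
\frac12\int H^2\,dx\le\tau\int q\,d\sigma+\frac{e_m(0)}\alpha\int H\,dx.
$$

Lemma 3.1 allows us to let $m\to\infty$. ∎

## 4. Properties of the exceptional set

We now choose $U$ in (3.5) as a truncated capacitary potential. We will use the identity

$$
\big((\tau s-\tau+\theta)^+\big)^2=2\tau^2\int_{1-\theta/\tau}^1(s-t)^+dt,\qquad 0\le s\le1,\tag{4.1}
$$

together with

$$
\tau\int_{1-\theta/\tau}^1\big(t^{-2/(k-2)}-1\big)dt=\Phi_k(\theta,\tau)-\theta.\tag{4.2}
$$

**Theorem 4.1.** Assume (A1)–(A3). Let $x_0\in N$, and let $q$ be a blow-up at $x_0$. Then the rank $k$ of $q$ is at least $3$, and

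$$\Phi_k\big(|\bar u(x_0)|,\,|p(x_0)|/\alpha\big)\le F(x_0).\tag{4.3}$$

In particular, $\bar u(x_0)>-F(x_0)$. If $\nu(x_0)=0$, then

$$k\ge5\qquad\text{and}\qquad\bar u(x_0)\ge-\frac{k-4}{k-2}\,F(x_0).\tag{4.4}$$

*Proof.* For the moment, let $k:=\max\{2,\operatorname{rank}q\}$. After a rotation, $q$ depends only on $x'\in\mathbb R^k$.

We first show that (3.5) also holds in $\mathbb R^k$. Suppose $k<n$, and let $(U_0,\sigma_0)$ satisfy the hypotheses of Proposition 3.2 in $\mathbb R^k$. For $\ell\geq1$, take $\zeta_\ell\in C_c^\infty(B_{\ell+1}^{n-k})$ with $0\le\zeta_\ell\le1$, $\zeta_\ell=1$ on $B_\ell^{n-k}$ and $|\Delta\zeta_\ell|\le C$. We apply (3.5) to

$$
U=U_0(x')\zeta_\ell(x''),\qquad\sigma=\sigma_0\otimes\zeta_\ell\,dx''+U_0\,|\Delta\zeta_\ell|\,dx.
$$

The shell $B_{\ell+1}^{n-k}\setminus B_\ell^{n-k}$ has volume $O(\ell^{n-k-1})$. Dividing by $|B_\ell^{n-k}|$ and letting $\ell\to\infty$ gives (3.5) for $(U_0,\sigma_0)$.

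Suppose that $k=2$. For $\ell>1$ we take

$$U_0=\min\{1,(\log(\ell/|x'|))^+/\log\ell\},$$

and $\sigma_0$ is arc length on the unit circle divided by $\log\ell$. Then (3.5) gives $\pi\theta^2\le C/\log\ell$, which is false for large $\ell$. Hence $k=\operatorname{rank}q\ge3$.

Now let $W:=\min\{1,|x'|^{2-k}\}$ and $U_0:=(W-\delta)^+$ with $0<\delta<1$. Let $\sigma_0$ be $k-2$ times the surface measure of the unit sphere in $\mathbb R^k$. The mean of $q$ over this sphere is $\Delta q/(2k)$. By Lemma 2.3,

$$\int q\,d\sigma_0=\frac{k-2}2\,|B_1^k|\,\big(F(x_0)-\theta\big).$$

For $0<t<1$ we have $|\{W>t\}|=|B_1^k|\,t^{-k/(k-2)}$, and thus

$$\int_{\mathbb R^k}(W-t)^+dx'=\frac{k-2}2\,|B_1^k|\,\big(t^{-2/(k-2)}-1\big).$$

We let $\delta\to0$ in (3.5) by monotone convergence. With (4.1) and (4.2), the result is

$$
(k-2)\,|B_1^k|\,\tau\big(\Phi_k(\theta,\tau)-\theta\big)\le(k-2)\,|B_1^k|\,\tau\big(F(x_0)-\theta\big).
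$$

This is (4.3). The remaining claims follow from $\Phi_k(\theta,\tau)>\theta$ and (1.2). ∎

For $n=3$, the theorem forces $\nu(x_0)\ne0$ and hence $\bar u(x_0)=u_a(x_0)$. By (1.2), inequality (4.3) then reads

$$\frac{\alpha}{|p(x_0)|}+\frac1{F(x_0)}\le\frac1{|u_a(x_0)|}.$$

This is the gap described in the introduction.

The restriction on the rank bounds the size of $N$ by the usual covering argument for singular strata. Put $N_0:=\{x\in N:\nu(x)=0\}$.

**Theorem 4.2.** Assume (A1)–(A3).

1. The set $N$ is empty if $n=2$, and $\dim_{\mathcal H}N\le n-3$ if $n\ge3$.
2. The set $N_0$ is empty if $n\le4$, and $\dim_{\mathcal H}N_0\le n-5$ if $n\ge5$.
3. If $n=3$, every point of $N$ is isolated in $A$. If $n=5$, the same holds for $N_0$.

*Proof.* Let $\Sigma_k$ be the set of points of $N$ at which all blow-ups have rank at least $k$. By Theorem 4.1, $N=\Sigma_3$ and $N_0\subset\Sigma_5$. Clearly $\Sigma_k=\emptyset$ for $k>n$.

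Let $k\le n$, $x\in\Sigma_k$ and $0<\delta<1$. For all sufficiently small $r$, the set $A\cap B_r(x)$ lies within distance $\delta r$ of some $(n-k)$-dimensional plane through $x$. Indeed, if this failed along a sequence $r\to0$, we could pass to a blow-up by Lemma 2.3. Its zero set is a subspace of dimension at most $n-k$, and uniform convergence gives a contradiction. For $k=n$, this shows that $x$ is isolated in $A$.

Fix $d>n-k$. Let $E_i$ be the set of $x\in\Sigma_k$ for which the above property holds for all $r\le1/i$. The part of $E_i$ in a ball of radius $r\le1/i$ centred in $E_i$ can be covered by $C(n)\delta^{k-n}$ balls of radius $\delta r$ centred in $E_i$. We choose $\delta$ such that $C(n)\delta^{k-n+d}\le1/2$. Each refinement then halves the sum of the $d$-th powers of the radii, so $\mathcal H^d(E_i)=0$. Since $\Sigma_k=\bigcup_iE_i$, we obtain $\dim_{\mathcal H}\Sigma_k\le n-k$. ∎

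## 5. Strong stationarity at every point

By Lemma 2.2, the second condition in (1.3c) always holds at every point. The first one does so if and only if $N=\emptyset$. Before giving conditions for this, we record a consequence for regularity, which needs no smoothness of the free boundary.

**Lemma 5.1.** If $n\le3$ or $N=\emptyset$, then $p^-$ and $\bar u^-$ are continuous in $\Omega$.

*Proof.* At points of $A\setminus N$, the non-negative upper semicontinuous function $p^-$ vanishes, so it is continuous there. By Theorem 4.2, $N$ consists of isolated points of $A$. Thus $\Omega':=(\Omega\setminus A)\cup N$ is open, and $A\cap\Omega'$ has capacity zero. By (1.3a) and (1.3d), $\Delta p=g$ in $\Omega'$. Hence $p$ is continuous in $\Omega'$. Finally, $\bar u^-=\min\{|u_a|,p^-/\alpha\}$. ∎

**Theorem 5.2.** Assume (A1)–(A3) and one of the following conditions.

- (a) $n=2$.
- (b) $n=3$, $\Omega$ is Lipschitz, and $\sup_\Omega u_a<0$.
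- (c) $n\le4$ and $u_a\le-F$ in $\Omega$. This includes $u_a=-\infty$.

Then $p(x)\ge0$ and $\bar u(x)\ge0$ for every $x\in A$.

*Proof.* Case (a) is contained in Theorem 4.2. In case (c), a point $x\in N$ would satisfy $\bar u(x)>-F(x)\ge u_a(x)$ by Theorem 4.1. Then $\nu(x)=0$, which contradicts $N_0=\emptyset$.

In case (b), we use a perturbation which is not concentrated. Let $u_a\le-4c$ with $c>0$, and suppose that $x_0\in N$. Since $N_0=\emptyset$, we have $p^-\ge4\alpha c$ on $N$. By Lemma 5.1 and (2.2), $p^-$ is continuous and tends to zero at $\partial\Omega$. Hence

$$D:=\{p^->\alpha c\}\Subset\Omega\ \text{ is open},\qquad Z:=\{p^-\ge2\alpha c\}\subset D\ \text{ is compact}.$$

The set $A\cap\overline D$ is contained in $N$. It is therefore finite and lies in the interior of $Z$. For small $t>0$, it follows that $\{w\le t\}\cap\overline D\subset Z$. We fix $\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$ and $\zeta=1$ near $Z$.

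Let $v$ minimize the Dirichlet integral over $\{v\in H_0^1(D):v\ge t-w\}$. This set contains $t\zeta$. We have $0\le v\le t$, and $\eta:=-\Delta v\ge0$ is concentrated on $\{v=t-w\}\subset Z$. Define

$$z:=\zeta\,(t-v),\qquad h:=2\nabla\zeta\cdot\nabla v-(t-v)\Delta\zeta.$$

Then $-\Delta z=h-\eta$ and $z\le w$, with equality $\eta$-a.e. Moreover, $z=0$ on $A$ except for finitely many points. Thus $(\bar y+z,\bar\xi+\eta)$ solves the state system for the control $\bar u+h$.

The function $h$ is supported in a fixed compact subset of $D\setminus Z$. In $D\setminus Z$, the function $v$ is harmonic and $\bar u=p/\alpha\in(-2c,-c)$. Hence $|h|\le Ct$, and $\bar u+h$ is admissible for small $t$. Further,

$$\|\nabla v\|_{L^2}^2\le t\,\eta(Z),\qquad\|\nabla z\|_{L^2}^2\le C\big(t^2+t\,\eta(Z)\big).$$

Now (3.1) gives

$$0\le-2\alpha c\,\eta(Z)+Ct^2+Ct\,\eta(Z).$$

For small $t$, we infer $\eta(Z)\le Ct^2$, and so $\|\nabla v\|_{L^2}^2\le Ct^3$.

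On the other hand, Lemma 2.3 shows that $v\ge t-w\ge t/2$ on a ball around $x_0$ with radius proportional to $\sqrt t$. Sobolev's inequality yields

$$t^{5/2}\le C\|v\|_{L^6}^2\le C\|\nabla v\|_{L^2}^2\le Ct^3.$$

This is false for small $t$. ∎

## 6. Counterexamples

All examples share the following data. Let $3\le k\le n$ and $\lambda,\tau>0$, and put

$$
\Omega=\Big(-\frac\pi2,\frac\pi2\Big)^n,\qquad\varphi(x)=\prod_{i=1}^n\cos x_i,\qquad q_k(x)=\frac{|x'|^2}{2k}.
$$

Thus $-\Delta\varphi=n\varphi$ and $\Delta q_k=1$. We take $\alpha=1$, $u_b=+\infty$ and a lower bound $u_a$ specified below. We set

$$
\bar u=\max\{u_a,-\tau\varphi\},\qquad f=-\bar u,\qquad\psi=\lambda q_k,\qquad j(y)=\frac12\|y+n\tau\varphi\|_{L^2}^2.
$$

Then $\bar y=0$, $\bar\xi=0$ and $F=\lambda-\bar u$. The active set $A=\Omega\cap\{x'=0\}$ has capacity zero. Consequently, (1.3) holds with the unique multipliers

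$$p=-\tau\varphi,\qquad\mu=0,\qquad\nu=p-\bar u.$$

We have $N=A$, and all blow-ups have rank $k$. It remains to decide whether $\bar u$ is optimal.

Let $(y,u,\xi)$ be feasible, $h:=u-\bar u$ and $E:=\{y=\psi\}$. Let $R$ minimize the Dirichlet integral over

$$\{v\in H_0^1(\Omega):v\ge\varphi\text{ q.e. on }E\}.$$

Then $\rho:=-\Delta R$ is non-negative and annihilates all functions which vanish q.e. on $E$. Testing with $\phi\,(\psi-y)$, $0\le\phi\in C_c^\infty(\Omega)$, shows that $y=\psi$ holds $\rho$-a.e. Since $\varphi$ is superharmonic, we have $0\le R\le\varphi$. Thus $R=\varphi$ q.e. on $E$, and $\langle\xi,\varphi-R\rangle=0$. With $M:=\int q_k\,d\rho$, we find

$$
n\int\varphi y\,dx=\langle\rho,y\rangle+\int\nabla(\varphi-R)\cdot\nabla y\,dx=\lambda M+\int(\varphi-R)h\,dx.
$$

In particular, $M$ is finite, and

$$
J(y,u)-J(\bar y,\bar u)=\frac12\|y\|_{L^2}^2+\tau\lambda M+\int_\Omega\Big((\tau\varphi+\bar u-\tau R)h+\frac12h^2\Big)dx.\tag{6.1}
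$$

Suppose that the last integral is at least $-\tau\lambda M$ for all feasible points. Then $\bar u$ is a global solution. It is the only one, since $y=0$ implies $\xi=0$ by (2.1), and hence $u=\bar u$. As $\bar u\le0$, it remains the unique global solution under any upper bound $u_b\ge0$.

### 6.1. The inequality and the dimension bounds are sharp

**Theorem 6.1.** Let $3\le k\le n$, $0<\theta\le\tau$ and $\Phi_k(\theta,\tau)<F_0<\infty$. If $\theta=\tau$, equality $\Phi_k(\tau,\tau)=F_0<\infty$ is also allowed. Then there are data of the above form which satisfy (A1)–(A3), for which $\bar u$ is the unique global solution and

$$\bar u(0)=-\theta,\qquad p(0)=-\tau,\qquad F(0)=F_0.$$

If $\theta=\tau$, there are no control constraints and $N_0=N=\Omega\cap\{x'=0\}$.

*Proof.* Put $\lambda:=F_0-\theta>0$ and

$$\beta(s):=\max\{\tau s-\tau+\theta,\ \varepsilon s^2\},\qquad0\le s\le1.$$

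The parameter $\varepsilon$ and the lower bound are chosen as follows.

- If $\theta=\tau$, we take $\varepsilon=0$ and $u_a=-\infty$.
- If $\theta<\tau$, we take $0<\varepsilon\le\theta/2$ with $6\varepsilon^2\le\tau(F_0-\Phi_k(\theta,\tau))$, and $u_a=-\beta(\varphi)$.

In both cases, $\beta$ is positive on $(0,1]$ and $\tau$-Lipschitz, with $\beta(0)=0$ and $\beta(1)=\theta$. Hence $\bar u=-\beta(\varphi)$, and (A1)–(A3) hold.

Since $R\le\varphi$, the Lipschitz bound gives

$$\tau\varphi+\bar u-\tau R\ge-\beta(R).$$

In the first case this is an equality, and in the second case we have $h\ge0$. Therefore the integrand in (6.1) is at least $-\frac12\beta(R)^2$.

Lemma A.1, (4.1) and (4.2) yield

$$
\int\big((\tau R-\tau+\theta)^+\big)^2dx\le2\tau\big(\Phi_k(\theta,\tau)-\theta\big)M.
$$

Similarly, the identity $R^4=12\int_0^1t^2(R-t)^+dt$ and Lemma A.1 give $\int R^4\,dx\le12M$, because $k\ge3$. Altogether,

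$$
\frac12\int\beta(R)^2dx\le\Big(\tau\big(\Phi_k(\theta,\tau)-\theta\big)+6\varepsilon^2\Big)M\le\tau\lambda M.\qquad∎
$$

The choice $k=3$, $\theta<\tau$ gives $\dim_{\mathcal H}N=n-3$ for every $n\ge3$. Here $u_a$ is negative in $\Omega$ but tends to zero at the boundary, so uniform negativity cannot be dropped in Theorem 5.2(b). The choice $k=5$, $\theta=\tau$ gives $\dim_{\mathcal H}N_0=n-5$ for every $n\ge5$. This example remains valid with any constant lower bound $u_a\le-\tau$.

For $\theta=\tau$, Theorems 4.1 and 6.1 together give an exact threshold. The control $-\tau\varphi$ is strongly stationary for all $\lambda,\tau>0$. It is locally optimal if and only if

$$k\ge5\qquad\text{and}\qquad\tau\le\frac{k-4}2\,\lambda,$$

and in this case it is globally optimal. In particular, (4.3) does not follow from strong stationarity.

### 6.2. A constant lower bound in dimension four

Let $k=n=4$, $u_a=-1$ and $\tau=2$. Then $N=\{0\}$ and $\tau\varphi+\bar u=(2\varphi-1)^+$. We show that $\bar u$ is the unique global solution if $\lambda$ is large.

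We have $h\ge0$ wherever $2\varphi>1$. Hence the integrand in (6.1) is at least $-2R^2$ everywhere. On a ball $B_{2\delta}\Subset\Omega$ on which $\varphi\ge3/4$, it is at least $-2((R-1/4)^+)^2$. By Lemma A.1,

$$\int\big((R-1/4)^+\big)^2dx\le\int(R-1/4)^+dx\le3M.$$

It remains to bound the integral of $R^2$ outside $B_{2\delta}$. Write $R=R_1+R_2$, where $R_1$ and $R_2$ are the Green potentials in $\Omega$ of the restrictions of $\rho$ to $B_\delta$ and to $\Omega\setminus B_\delta$. Since $0\le R_2\le1$,

$$\int R_2^2\,dx\le\int R_2\,dx\le C\rho(\Omega\setminus B_\delta)\le CM.$$

Outside $B_{2\delta}$, we have $R_1\le C\rho(B_\delta)$. On $B_\delta$, the Green function with pole $0$ is bounded below by a multiple of $|x|^{-2}$. The Green potential of $\rho$ is at most $1$ at every point, so

$$\rho(B_\delta)^2\le\int|x|^2\,d\rho\int_{B_\delta}|x|^{-2}\,d\rho\le CM.$$

Thus the last integral in (6.1) is at least $-CM$, with $C$ independent of $\lambda$ and $u$. This proves the claim for $\lambda\ge C/2$.

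Together with Theorems 5.2 and 6.1, this example completes the table in the introduction.

## A. A sharp moment inequality

For $k=n$ and equilibrium potentials, the following estimate can be deduced from the isocapacitary inequality and the moment inequality of [Clark and Laugesen, 2024, Thm. 1.1]. We also need $k<n$, and we give a direct proof by the level set technique of Talenti [1976]. The computation in the proof of Theorem 4.1 shows that $\min\{1,|x|^{2-k}\}$ gives equality on $\mathbb R^k$.

**Lemma A.1.** Let $3\le k\le n$ and $q_k(x)=|x'|^2/(2k)$. Let $R\in H_0^1(\Omega)$ satisfy $0\le R\le1$ and $\rho:=-\Delta R\ge0$. Then

$$
\int_\Omega(R-s)^+dx\le\big(s^{-2/(k-2)}-1\big)\int_\Omega q_k\,d\rho\qquad\text{for all }0<s<1.
$$

*Proof.* We may assume that the right-hand side is finite. Fix $c>\int q_k\,d\rho$ and define

$$
d(t):=|\{R>t\}|,\qquad G(t):=c+\int_\Omega(R-t)^+dx=c+\int_t^1d(s)\,ds.
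$$

For $0<t<t+\varepsilon<1$, let $T(s):=\min\{1,(s-t)^+/\varepsilon\}$, and let $X$ be the primitive of $T$ with $X(0)=0$. Then $0\le X(s)\le(s-t)^+$.

We test $-\Delta R=\rho$ with $q_kT(R)\in H_0^1(\Omega)$. Since $X(R)\in H_0^1(\Omega)$ and $\Delta q_k=1$, this gives

$$
\int q_k\,T'(R)\,|\nabla R|^2dx=\int q_k\,T(R)\,d\rho+\int X(R)\,dx\le G(t).
$$

Integration by parts and the Cauchy–Schwarz inequality now yield

$$
k\int T(R)\,dx=-\int T'(R)\,x'\cdot\nabla_{x'}R\,dx\le\big(2kG(t)\big)^{1/2}\Big(\frac{d(t)-d(t+\varepsilon)}\varepsilon\Big)^{1/2}.
$$

Letting $\varepsilon\to0$, we obtain

$$k\,d(t)^2\le-2G(t)\,d'(t)\quad\text{for a.e. }t\in(0,1).$$

The function $d$ is non-increasing, so the singular part of its derivative is non-positive. As $G'=-d$, it follows that $G^{-k/2}d$ is non-increasing. Up to the positive factor $k/2-1$, this function is the derivative of $G^{1-k/2}$. Hence $G^{1-k/2}$ is concave and positive on $[0,1]$, and therefore

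$$G(s)^{1-k/2}\ge s\,G(1)^{1-k/2}=s\,c^{1-k/2}.$$

This means $G(s)\le s^{-2/(k-2)}c$. We conclude by letting $c$ decrease to $\int q_k\,d\rho$. ∎
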